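# Tolerating Stalled Robots within a Trapezoid Virtual Tube for Robotic Swarms That Cannot Stop

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that breaks down inside a virtual tube becomes an obstacle, and a minimum speed prevents the robots behind it from waiting. This paper asks how many such stalls a swarm can survive when an adversary chooses who stalls and when. The robots are single integrators whose velocities lie in a ball around a common forward velocity, with speed ratio at most 9. The tube tapers gently, and stalls are detected immediately. For every initial configuration in an obstacle-free tube, we determine the largest safety radius compatible with $f$ stalls, up to a large factor that depends only on the dimension and the width ratio of the tube. The answer involves only groups of at most $f+1$ robots. For a fixed width ratio and a sufficiently large spacing, the worst-case tolerance in a long tube grows as the square of the spacing in the plane and as its sixth power in space, until the exit width limits it. For large straight planar tubes, we also bound the best density from both sides with small explicit constants.

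## I. Introduction

### A. Background

A virtual tube is a corridor shared by all members of a swarm. Gao, Bai and Quan [1] study a trapezoid virtual tube in which every robot must keep a minimum speed. They enclose each static obstacle in a triangle and divide the remaining space into smaller tubes. One of their reasons for admitting obstacles is that a faulty robot may stop where it is.

Such an obstacle is not on the map. It appears at an unknown time inside the swarm, and the robots that steer around it may stall beside it. Successive stalls can therefore build a wall in front of robots that cannot stop.

### B. Existing Strategies for Obstacles and Faults

Song, Gao and Quan [2] plan the speed and density of a speed-constrained swarm along a tube, without faults. Karaman and Frazzoli [3] study the forward flight of one vehicle through a random forest. Varshney [4] treats flocks, using vertex-disjoint paths in a corridor network. Arkin, Mitchell and Polishchuk [5] route many discs among obstacles whose motion is known. In none of these works are the obstacles produced by the swarm.

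The closest fault model is that of Okumura and Tixeuil [6], in which crashed agents block vertices of a graph. They prove hardness results, give necessary conditions and an incomplete planner, and note that vertex-disjoint paths tolerate any number of crashes. Their agents may wait. Disjoint paths alone cannot serve a swarm that has more robots than the tube has lanes. We know of no earlier matching necessary and sufficient conditions for the stall tolerance of a swarm with a minimum speed.

### C. Motivation and Contribution

The question is which initial configurations can survive $f$ stalls under the best controller. Below, $r$ is the safety radius, $m+1$ is the dimension, and $\sigma=(v_{\max}-v_{\min})/(v_{\max}+v_{\min})$. Under the assumptions of Section II, the contributions are the following.

- We define an explicit index $\mu_f$ of the initial configuration. In an obstacle-free tube with more than $f$ robots, $\mu_f\gtrsim r$ is necessary for tolerating $f$ stalls (Theorem 1). The condition $\mu_f\gtrsim Rr$ is sufficient, where $R$ is the ratio of entrance width to exit width (Theorem 2). The constants depend only on $m$, and the second is very large. The sufficient condition also admits static obstacles.
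- For fixed $R$, spacing $d\gtrsim r/\sigma$ and exit width $w_1\ge d$, the worst-case tolerance in a long tube has order $\min\{w_1/r,\ \sigma(d/r)^{m+1}\}^m$ (Corollary 2).
- In a large straight planar tube, the greatest area fraction that a swarm can occupy while tolerating $f$ stalls lies between $\pi\sigma/(8(1+\sigma^2)f)$ and $\pi\sigma/(\sqrt{1-\sigma^2}\,f)$ (Theorem 3).

Several ideas are borrowed. The attack in Theorem 1 is related to inevitable collision states [7] and to Conway's wall against an angel that always advances [8]. Lemma 1 combines Menger's theorem with the half-density and covering argument behind Gustin's boxing inequality [9]. Theorem 3 uses extremal lanes, as in [5].

## II. Problem Formulation

### A. Robot Model

There are $M$ robots with positions $\mathbf p_i=(x_i,y_i)\in\mathbb R\times\mathbb R^m$, where $m\geq1$ and $x$ is measured along the forward unit vector $\mathbf n_c$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm or the size of a finite set. A working robot satisfies

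$$\|\dot{\mathbf p}_i-v\mathbf n_c\|\le\sigma v. \tag{1}$$

Thus $v_{\min}=(1-\sigma)v$ and $v_{\max}=(1+\sigma)v$, and

$$\dot x_i\ge v_{\min},\qquad \|\dot y_i\|\le\bar\sigma\dot x_i,\qquad \bar\sigma=\sigma/\sqrt{1-\sigma^2}. \tag{2}$$

A *stall pattern* is a vector $\tau\in[0,\infty]^M$. Robot $i$ obeys (1) up to time $\tau_i$ and is motionless afterwards.

**Remark 1.** The ball (1) is the command range of the controller of [1] in the middle area of its tube. A bound on the norm of the velocity alone would let a single integrator wait by circling on the spot.

### B. Trapezoid Virtual Tube Model

Let $g:\mathbb R\to\mathbb R^m$ and $w:\mathbb R\to\mathbb R$ be affine, with $w_0=w(0)\ge w_1=w(\ell)>0$. The tube is

$$\mathcal T=\{(x,y):0\le x\le\ell,\ y\in g(x)+[0,w(x)]^m\}.$$

It is a trapezoid for $m=1$ and a frustum with square sections for $m=2$. Put $R=w_0/w_1$. The tube boundary consists of the lateral faces.

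The tube may contain $P$ static obstacles. Each is a ball of radius $r$ centered in $\mathcal T$. They may overlap, so a larger obstacle can be covered by several of them.

### C. Problem Formulation

**Assumption 1.** We have $0<\sigma\le4/5$, and $\|g'+w'u\|\le\sigma/2$ for all $u\in[0,1]^m$.

The first condition means $v_{\max}/v_{\min}\le9$ and gives $\bar\sigma\le2\sigma$. For $m=1$, the second bounds the slopes of the legs by $\sigma/2$.

**Assumption 2.** All robots start in $\mathcal T$. A robot is removed once $x_i>\ell$.

**Assumption 3.** The controller knows the tube, the obstacles and the initial positions, and it learns of each stall when it happens. Formally, it assigns trajectories to every stall pattern. If $\min(\tau_i,t)=\min(\tau_i',t)$ for all $i$, the trajectories for $\tau$ and $\tau'$ agree on $[0,t]$.

A motion is *safe* if the closed balls of radius $r$ around the robots never meet one another, an obstacle or the tube boundary. By (2), every robot that does not stall leaves the tube in finite time.

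- **Stall-tolerant passing-through problem.** Given an integer $f\ge1$, decide whether some controller is safe for every pattern with at most $f$ stalls. If so, the swarm is called *$f$-tolerant*.

## III. Necessary Condition for Stall Tolerance

### A. Spacing Index

A *group* is a set of robots and obstacles that contains at least one robot. Its *spread* is computed from the initial positions and the obstacle centers:

$$D(S)=\max_{i,j\in S}\max\{\sigma|x_i-x_j|,\ |y_i-y_j|\}.$$

Let $h$ be the least initial distance from a robot to the boundary of its own cross-section. The *spacing index* is

$$\mu_f=\min\left\{h,\ \frac{w_1}{(f+1)^{1/m}},\ \min_{2\le|S|\le f+1}\frac{D(S)}{|S|^{1/m}}\right\}, \tag{3}$$

where $S$ ranges over groups.

### B. Wall-Building Attack

**Theorem 1.** Under Assumptions 1–3, suppose that $P=0$, $M\ge f+1$ and the swarm is $f$-tolerant. Then

$$r<5\sqrt m\,\mu_f .$$

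If $m=1$, then in addition no triangle

$$\{(x,y):x\le x^*,\ |y-y^*|\le rf-\bar\sigma(x^*-x)\} \tag{4}$$

contains $f+1$ initial positions.

*Proof.* Take a set $S$ of $k$ robots, with $2\le k\le f+1$, and a number $x^*$ with $\max_{i\in S}x_i(0)\le x^*\le\ell$. Run the controller until a working robot of $S$ is on the section $x=x^*$, and stall it at that moment. By Assumption 3, this does not change the earlier motion. Repeat until $k-1$ robots have stalled. By (2), the last robot also reaches the section. At that moment all $k$ robots lie on it, at mutual distances greater than $2r$.

Suppose that they lie in an $m$-dimensional cube of side $b$. Divide it into $q^m<k$ equal cubes, where $q=\lceil k^{1/m}\rceil-1\ge k^{1/m}/2$. Two robots share a small cube, so

$$r<\sqrt m\,b\,k^{-1/m}.$$

For $x^*=\max_{i\in S} x_i(0)$, each robot has moved laterally by at most $2D(S)$, so we may take $b=5D(S)$. For $x^*=\ell$ and $k=f+1$, we may take $b=w_1$. Safety at time zero gives $r<h$. This proves the first claim.

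By (2), a robot leaves the triangle (4) only through its base. If the triangle contained $f+1$ robots, the attack on the section of the foremost one would place them on a segment of length at most $2rf$. Two of them would be in conflict. $\square$

## IV. Switching Logic for Stall Tolerance

This section shows that, up to a constant factor for fixed $R$, the adversary has no better attack. Set $A=10^7$ and $\epsilon=10^{-5}$, and suppose that

$$P\le f,\qquad \mu_f\ge C_mRr,\qquad C_m=24\sqrt m\,A/\epsilon. \tag{5}$$

We divide the tube into parallel sub-tubes and their robots into platoons. Members of one platoon receive separated routes, so a stall on one route does not obstruct the others. Stalls in distant platoons are known early enough to be planned around. The remaining stalls leave at most four obstacles near any point of a route, and a small sidestep avoids them.

### A. Preliminaries

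Let $n$ be a power of two and $Q=\{1,\dots,n\}^m$. Points $(\xi,\eta)\in\mathbb Z\times Q$ are called *sites*, and sites with the same $\xi$ form a *layer*. A *path* uses steps $(\xi,\eta)\to(\xi+1,\eta')$ with $|\eta-\eta'|\le1$. We also regard it as a piecewise linear function of $\xi$.

Distances in the coordinates $(\xi,\eta)$, and closed balls $B(s,b)$, refer to the maximum norm. Put $\delta=2^{-4m-4}$. A set $X$ is *sparse at $s$* if

$$|X\cap B(s,b)|\le\delta b^m\quad\text{for all }b\ge0.$$

**Lemma 1.** Let $S$ and $O$ be finite sets of sites. Let $T$ lie in one layer, at least $3n$ ahead of every site of $S$. Suppose that

(i) $S\setminus\{s\}$ and $O$ are sparse at every $s\in S$;

(ii) $|T|\ge2^{m+1}(|S|+|O|)$.

Then there are paths to $T$, one from each site of $S$, that avoid $O$ and pairwise differ by at least $1/4$ at every common real $\xi$.

*Proof.* See Appendix A. $\square$

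The next lemma provides targets from which Lemma 1 can be applied again. Let $K=2^{10}$ and $n\geq K$. In a given layer, let $\Gamma$ be the set of sites whose lateral coordinates are multiples of $K$. Let $\Gamma(O)$ consist of the sites of $\Gamma$ at which $O$ is sparse.

**Lemma 2.** The set $\Gamma\setminus\{s\}$ is sparse at every $s\in\Gamma$, and $|\Gamma(O)|\ge(n/K)^m-2^m|O|$.

*Proof.* See Appendix A. $\square$

### B. Partition of the Tube and the Swarm

**1) Normalized coordinates.** Let $n$ be the least power of two with $(n/K)^m\ge6^{m+2}(f+1)$, and put $L=3n$. Then $n\le432K(f+1)^{1/m}$, so

$$4L<A(f+1)^{1/m}. \tag{6}$$

By (5), $w_1\ge3nr/\epsilon$. Hence we can choose $a\in[3r/\epsilon,6r/\epsilon]$ such that $W=w_1/a$ is a multiple of $n$. Define

$$\xi=\frac{\sigma x}{4\sqrt m\,Ra},\qquad \eta=W\,\frac{y-g(x)}{w(x)}+\left(\tfrac12,\dots,\tfrac12\right).$$

Every cross-section becomes $[\frac12,W+\frac12]^m$. By Assumption 1, the lines of constant $\eta$ have physical slope at most $\sigma/2$. This has three consequences.

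- If $\dot x=v$ and $|d\eta/d\xi|\le2$, then $\|dy/dx\|\le\sigma/2+\sigma/2$, so (1) holds.
- Points of $\mathcal T$ at Euclidean distance at most $2r$ have normalized distance at most $3r/a\le\epsilon$. It therefore suffices to keep normalized distances greater than $\epsilon$.
- Every group satisfies $D(S)\le4\sqrt m\,Ra\operatorname{diam}S$, where $\operatorname{diam}$ is the normalized diameter.

By (5), every robot starts at normalized distance at least $A$ from the boundary, and

$$\operatorname{diam}S\ge A|S|^{1/m}\quad\text{for every group with }2\le|S|\le f+1. \tag{7}$$

In particular, each robot starts at least $A$ away from all other robots and obstacle centers. Together with (6), inequality (7) also gives

$$|S|\le f\quad\text{for every group with }\operatorname{diam}S\le4L. \tag{8}$$

All working robots will have $\dot x=v$. We rescale time so that $\dot\xi=1$. For planning purposes the normalized tube is extended indefinitely, and routes continue to be computed for stalled and removed robots.

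**2) Sub-tubes and platoons.** Divide the cross-section into cubes of side $n$. Each cube defines a *sub-tube*, which carries a copy of $\mathbb Z\times Q$. Assign each robot to a sub-tube containing it.

In each sub-tube, choose numbers $c_k\in[kL+1,(k+1)L-1]$, $k\in\mathbb Z$, as follows.

- If $m=1$, let $c_k$ be the midpoint of an open interval of length 2 in $[kL,(k+1)L]$ that contains no initial abscissa of a robot of the sub-tube. Such an interval exists by (8), since $L\ge2(f+1)$.
- If $m\ge2$, let $c_k=kL+1$.

*Platoon $k$* consists of the robots of the sub-tube with $c_k\le\xi_i(0)<c_{k+1}$. By (8) it has at most $f$ members, and they satisfy

$$kL+1\le\xi_i(0)\le(k+2)L-1. \tag{9}$$

For $m\ge2$ there need be no gap between consecutive platoons. In that case the odd platoons use a copy of the lattice shifted laterally by $\mathbf z=(1/9,1/3,0,\dots,0)$.

### C. Route Design

Robot $i$ first follows a straight *entry segment* to its *source* $s_i$. The source lies in layer $\lceil\xi_i(0)\rceil+1$. Its lateral position is a nearest integer point of the sub-tube, shifted by $\mathbf z$ if the platoon is shifted. The segment has slope at most 1 and takes less than 2 time units.

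The *route* $\gamma_i$ starts at $s_i$ and is built in stages. For platoon $k$, stage $j\ge0$ is planned at time $jL$ and ends in layer $(k+j+3)L$. The blocked sites of the platoon's lattice are as follows.

- $O_0$ consists of the sites in layers $kL,\dots,(k+3)L$ that are within distance 1 of an obstacle center.
- For $j\ge1$, $O_j$ consists of the sites in layers $(k+j+2)L,\dots,(k+j+3)L$ that are within distance 1 of an obstacle center or of a robot stalled by time $(j-1)L$.

Stage $j$ applies Lemma 1 to the current route ends, with blocked set $O_j$ and target set $\Gamma(O_{j+1})$. The set $O_{j+1}$ is already known at time $jL$. By (9), each working robot always knows its route at least one unit ahead.

**Lemma 3.** Under (5) and at most $f$ stalls, all stages exist, and the following hold.

(i) Two distinct robots either have routes at distance at least $1/72$, or belong to different platoons of one sub-tube and have initial abscissae at least 2 apart.

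(ii) Every route stays at least $1/6$ from the boundary of its sub-tube and more than $1/2$ from every obstacle center.

(iii) If a robot of platoon $k'$ is stalled within $1/2$ of a route of platoon $k$ in the same sub-tube, then $k'\le k+3$.

*Proof.* See Appendix B. $\square$

### D. Switching Logic Design

After its entry segment, robot $i$ moves on

$$\eta=\gamma_i(\xi)+\omega_i(\xi)\mathbf e_1,\qquad 0\le\omega_i\le20\epsilon,\qquad|\omega_i'|\le1, \tag{10}$$

where $\mathbf e_1$ is the first lateral unit vector. The five offsets $0,5\epsilon,\dots,20\epsilon$ define five *tracks*. The robot starts on track 0.

Divide the $\xi$-axis, starting from $s_i$, into intervals $J_0,J_1,\dots$ of length $120\epsilon$. Let $N_q$ be the ball of radius $300\epsilon$ around the route point at the start of $J_q$.

**Lemma 4.** Suppose that all robots follow their entry segments and then (10) until they stall. Consider the period during which robot $i$ is working and traverses $J_q\cup J_{q+1}$. At most four other robots are in $N_q$ during this period, and all of them stalled before it began.

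*Proof.* See Appendix C. $\square$

On entering $J_q$, robot $i$ makes two choices.

1. It chooses a track that stays farther than $\epsilon$ from these stalled robots over $J_q\cup J_{q+1}$. Since $\gamma_i$ is 1-Lipschitz, a point within $\epsilon$ of two tracks would force their offsets to differ by at most $4\epsilon$. So each stalled robot excludes at most one of the five tracks.
2. It divides $J_q$ into five intervals of length $24\epsilon$ and chooses one whose interior contains no abscissa of these robots. It changes to the chosen track within the middle $20\epsilon$ of that interval.

**Theorem 2.** Under Assumptions 1–3, if $P\le f$ and $\mu_f\ge C_mRr$, then the swarm is $f$-tolerant, whatever the number of robots. The controller above achieves this with constant forward speed $v$.

*Proof.* The controller uses only stalls that have already occurred. It has $|d\eta/d\xi|\le2$, so (1) holds.

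Up to time 3, every robot is within distance 6 of its initial position, so the motion is safe. This covers each entry segment, and also track 0 over $J_0$. After the entry segment, Lemma 3(ii) and (10) keep the robot farther than $\epsilon$ from the boundary and the obstacle centers.

While robot $i$ traverses $J_q\cup J_{q+1}$, it is within $260\epsilon$ of the center of $N_q$. Any robot within $\epsilon$ of it would therefore be one of the stalled robots of Lemma 4. For $q\ge1$, the old track is safe over $J_q$ because it was chosen for $J_{q-1}\cup J_q$. During the change of track, the difference in $\xi$ from each of these stalled robots is at least $2\epsilon$. The new track is safe by its choice.

Thus every robot is safe up to and including its stall time. The distance between two stalled robots does not change, which completes the proof. $\square$

**Remark 2.** A platoon needs a common clock and a shared plan. It uses only positions within normalized distance $5L$, which is a physical distance $O(Rrf^{1/m}/\sigma)$ for fixed $m$. This range does not depend on $M$ or $\ell$. The constant $C_m$ has not been optimized and is far too large for design use.

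## V. Tolerance in Terms of Spacing and Density

Throughout this section, Assumptions 1–3 hold and $P=0$.

### A. Small Groups Decide Tolerance

**Corollary 1.** Let $M\ge f+1$. Suppose that every set of $f+1$ robots, placed alone in the tube, is $f$-tolerant with safety radius $5\sqrt m\,C_mRr$. Then the whole swarm is $f$-tolerant with safety radius $r$.

*Proof.* The index (3) of the swarm is the minimum of the indices of these sets. Apply Theorem 1 to each set, and then Theorem 2 to the swarm. $\square$

### B. Dependence on Spacing

Call a swarm *$d$-spaced* if its initial pairwise Euclidean distances are at least $d$ and $h\ge d/2$. Put

$$F=\min\left\{\frac{w_1}{r},\ \sigma\left(\frac dr\right)^{m+1}\right\}^m.$$

**Corollary 2.** There are $c,C>0$, depending only on $m$ and $R$, such that the following hold whenever $w_1\ge d\ge Cr/\sigma$.

(i) Every $d$-spaced swarm is $f$-tolerant for $1\le f\le cF$.

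(ii) If the tube is long enough, some $d$-spaced swarm is not $f$-tolerant for any $f\ge CF$.

*Proof.* See Appendix D. $\square$

In a wide tube, $F=\sigma(d/r)^2$ in the plane and $F=\sigma^2(d/r)^6$ in space. A spacing of order $r/\sigma$ is unavoidable. By Theorem 1, two robots in line at a much smaller distance cannot tolerate even one stall.

### C. Explicit Density Bounds in the Plane

The constants become small when the formation may be chosen.

**Theorem 3.** Let $m=1$ and $\mathcal T=[0,\ell]\times[0,w]$.

(i) Every $f$-tolerant swarm satisfies

$$M\le\frac{\bar\sigma}{r^2f}\left(\ell+\frac{rf}{\bar\sigma}\right)(w+2rf).$$

(ii) Let $s>2r\sqrt{1+\sigma^2}$. Place robots in transverse rows $2fs/\sigma$ apart, each row occupying the heights $(j-\frac12)s$ for $1\le j\le\lfloor w/s\rfloor-2f$. This swarm is $f$-tolerant.

*Proof.* See Appendix E. $\square$

As $w,\ell\to\infty$, the largest area fraction $M\pi r^2/(w\ell)$ of an $f$-tolerant swarm therefore lies asymptotically between

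$$\frac{\pi\sigma}{8(1+\sigma^2)f}\qquad\text{and}\qquad\frac{\pi\sigma}{\sqrt{1-\sigma^2}\,f}.$$

For $\sigma=1/2$, the value of $v'_{\max}/v$ in the experiment of [1], these are about $0.157/f$ and $1.81/f$.

## VI. Conclusions

In a gently tapered obstacle-free tube of fixed width ratio, the attack that stalls a small group on one cross-section determines stall tolerance up to a constant factor in the safety radius. When the swarm resists this attack with enough margin, lateral steering and local information protect it against every pattern of $f$ stalls.

The best constant and the best dependence on the width ratio are not determined here. Detection delays and turning radius constraints are outside the model.

## Appendix A: Proofs of Lemmas 1 and 2

We use three facts.

*Menger's theorem* [10, Theorem 9.1]. In a finite digraph, the maximum number of vertex-disjoint paths from $S$ to $T$ equals the minimum size of a vertex set that meets all such paths.

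*Covering.* From finitely many balls $B(s,b_s)$, select disjoint ones greedily in order of decreasing radius. Every original center then lies in $B(s,2b_s)$ for some selected $s$.

*Counting.* Let $Q'\subset Q$ be a cube with $q^m$ points. Place subsets $E$ and $E'$ of $Q'$ in two layers at least $q$ apart. If $Y$ meets every path from $E$ to $E'$, then the box over $Q'$ between these layers contains at least

$$|E||E'|/(2q)^m \tag{11}$$

sites of $Y$.

To see this, join each $e\in E$ to each $e'\in E'$ by rounding $(1-\theta)e+\theta e'$ down in every coordinate, where $\theta$ runs linearly from 0 to 1. This gives a path in the box. Given a site with $\theta\le1/2$ and the endpoint $e'$, each coordinate of $e$ has at most two possible values. The case $\theta\ge1/2$ is symmetric. Hence each site lies on at most $(2q)^m$ of these paths, which proves (11).

**Proof of Lemma 1.** Suppose that there are no $|S|$ vertex-disjoint paths from $S$ to $T$ avoiding $O$. By Menger's theorem, there is a set $X$ with $|X|<|S|$ such that $Y=X\cup O$ meets every path from $S$ to $T$. Call a site *trapped* if every path from it to $T$ meets $Y$. Every path from a trapped site to an untrapped site meets $Y$.

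Fix $s\in S$. For $0\le j\le\log_2n$, let $Q_j$ be the dyadic subcube of $Q$ with side $2^j$ that contains the lateral position of $s$. Place it in layer $\xi(s)+2^{j+1}-2$.

The cube $Q_0=\{s\}$ is trapped. Less than half of the last cube is trapped, since otherwise (11), applied with $E'=T$, would give

$$|Y|\ge2^{-m-1}|T|\ge|S|+|O|.$$

Let $j\ge1$ be the first index for which less than half of $Q_j$ is trapped, and put $q=2^j$. Apply (11) to the trapped part of $Q_{j-1}$ and the untrapped part of $Q_j$. These have at least $2^{-m-1}q^m$ and $q^m/2$ sites. With $b_s=2q$, we obtain

$$|Y\cap B(s,b_s)|\ge2^{-3m-2}b_s^m.$$

Since $O$ is sparse at $s$,

$$|X\cap B(s,b_s)|\ge2^{-3m-3}b_s^m>\delta(2b_s)^m\ge|S\cap B(s,2b_s)|-1.$$

Both ends are integers, so $|X\cap B(s,b_s)|\ge|S\cap B(s,2b_s)|$. Summing over the disjoint balls given by the covering fact yields $|X|\ge|S|$, a contradiction.

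Among the vertex-disjoint families, choose one with the least total lateral $\ell^1$ length. Consider two of its paths between consecutive layers. Their difference is $\Delta_\theta=(1-\theta)\Delta_0+\theta\Delta_1$, where $\Delta_0,\Delta_1$ are nonzero integer vectors and $|\Delta_1-\Delta_0|\le2$.

If $\Delta_0+\Delta_1=0$, then in each coordinate the two steps either coincide or swap adjacent values. Exchanging the continuations of the two paths would give a shorter family on the same sites. Hence $|\Delta_{1/2}|\ge1/2$, and for $\theta\le1/2$,

$$|\Delta_\theta|\ge\max\{1-2\theta,\ 2\theta-\tfrac12\}\ge\tfrac14.$$

The other half is symmetric. $\square$

**Proof of Lemma 2.** For $b<K$, the ball $B(s,b)$ contains no other site of $\Gamma$. For $b\ge K$, it contains at most $(3b/K)^m\le\delta b^m$ of them.

For each $s\in\Gamma\setminus\Gamma(O)$, choose $b_s$ with $\nu_s=|O\cap B(s,b_s)|>\delta b_s^m$. Then

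$$|\Gamma\cap B(s,2b_s)|\le1+\delta(2b_s)^m<1+2^m\nu_s,$$

so this number is at most $2^m\nu_s$. The covering fact gives $|\Gamma\setminus\Gamma(O)|\le2^m|O|$. $\square$

## Appendix B: Proof of Lemma 3

*Existence.* There are at most $2f$ obstacles and stalled robots, so $|O_j|\le2\cdot3^{m+1}f$. By Lemma 2 and the choice of $n$,

$$|\Gamma(O_{j+1})|\ge6^{m+2}(f+1)-2^m|O_{j+1}|\ge2^{m+1}(f+|O_j|).$$

This is condition (ii) of Lemma 1. By (9), the target layer is always at least $L=3n$ ahead. For $j\ge1$, the route ends lie in $\Gamma(O_j)$, so condition (i) follows from Lemma 2.

For $j=0$, fix a source $s_i$ and $b\ge0$. Let $\nu$ count the other robots of the platoon whose sources lie in $B(s_i,b)$, together with the obstacles responsible for sites of $O_0\cap B(s_i,b)$. If $\nu=0$ there is nothing to check. Otherwise these and robot $i$ form a group of diameter at most $\min\{4L,2b+4\}$. By (8) and (7),

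$$A(\nu+1)^{1/m}\le2b+4.$$

Hence $b\ge2$ and $\nu\le(4b/A)^m$. Each obstacle accounts for at most $3^{m+1}$ sites, and $3^{m+1}(4/A)^m\le\delta$. So condition (i) holds.

*Claim (ii).* Unshifted routes stay at least $1/2$ from the boundary of their sub-tube, and $|\mathbf z|=1/3$. Every point of stage $j$ is within $1/2$ of one of its sites, and these sites avoid $O_j$.

*Claim (i).* Routes in different sub-tubes are at least $1/3$ apart. Routes are 1-Lipschitz and extend indefinitely forward. So if two of them differ by at least $\lambda$ at every common $\xi$, their distance is at least $\lambda/2$. Within a platoon this gives $1/8$.

For $m=1$, different platoons of a sub-tube are initially separated by a gap of length 2. For $m\ge2$, different platoons of equal parity are initially at least $L$ apart.

It remains to treat $m\ge2$ and opposite parities. Between consecutive layers, the difference of the two routes, before the shift, has the form $\Delta=N+\theta u$ with $N,u\in\mathbb Z^m$ and $|u|\le2$. Take $(\alpha,\beta)=(u_2,-u_1)$, or $(1,0)$ if that pair vanishes. The first two coordinates of $\Delta$ then satisfy $\alpha\Delta^{(1)}+\beta\Delta^{(2)}\in\mathbb Z$.

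On the other hand, $\alpha z_1+\beta z_2=(\alpha+3\beta)/9$ is at least $1/9$ from every integer, because $0<|\alpha+3\beta|\le8$. Therefore $|\Delta+\mathbf z|\ge1/36$, and the routes are at least $1/72$ apart.

*Claim (iii).* Suppose that the stalled robot is within $1/2$ of stage $j$. Its abscissa is then at most $(k+j+3)L+1/2$. It stalled after time $(j-1)L$. This is trivial for $j=0$, and for $j\ge1$ it holds because the stage avoids $O_j$. Its initial abscissa was therefore at most $(k+4)L+1/2$. By (9), $k'\le k+3$. $\square$

## Appendix C: Proof of Lemma 4

Let $\pi_q$ be the center of $N_q$. The period begins at time $t_q=\xi(\pi_q)-\xi_i(0)$. Suppose that a robot $i'\ne i$ is in $N_q$ at a time $t$ of the period.

*Case 1: robot $i'$ is on its entry segment.* Then $\pi_q$ is within 3 of the initial position of $i'$. By (7), at most one robot has this property, and $\pi_q$ is at least $A-3$ from the initial position of $i$. The entry segment and route of $i$ are 1-Lipschitz, so $t_q\ge A-3>2$. A working robot leaves its entry segment before time 2. Hence $i'$ stalled before $t_q$.

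*Case 2: robot $i'$ has left its entry segment.* Its route then passes within $320\epsilon<1/72$ of $\pi_q$. By Lemma 3(i), it belongs to another platoon of the same sub-tube, and $|\xi_{i'}(0)-\xi_i(0)|\ge2$. We also have

$$\big|\xi_{i'}(0)+\min(t,\tau_{i'})-\xi_i(0)-t_q\big|\le300\epsilon,\qquad t_q\le t\le t_q+240\epsilon.$$

These relations force $\xi_{i'}(0)\ge\xi_i(0)+2$ and $\tau_{i'}<t_q$.

Let $k$ be the platoon of $i$. By Lemma 3(iii), robot $i'$ belongs to platoon $k+1$, $k+2$ or $k+3$. Two such robots from one platoon would have routes within $640\epsilon<1/72$ of each other, contrary to Lemma 3(i). So this case contributes at most three robots. $\square$

## Appendix D: Proof of Corollary 2

The constants implied by $\lesssim$ and $\gtrsim$ depend only on $m$.

(i) Let $S$ contain $k$ robots, with $2\le k\le f+1$, and put $D=D(S)$. Then $D\gtrsim\sigma d$, and a volume comparison gives

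$$k\lesssim\left(1+\frac{D}{\sigma d}\right)\left(1+\frac Dd\right)^m.$$

If $D\le d$, this implies $k\lesssim(D/\sigma d)^m$. If $D\ge d$, it implies $k\lesssim D^{m+1}/(\sigma d^{m+1})$. Therefore

$$\mu_f\gtrsim\min\left\{\sigma d,\ \frac{w_1}{(f+1)^{1/m}},\ d\left(\frac{\sigma}{(f+1)^{1/m}}\right)^{1/(m+1)}\right\}.$$

For large $C$ and small $c$, Theorem 2 applies.

(ii) On each section $x\in d\mathbb Z\cap[0,\ell]$, place robots at the centers of the complete cells of side $d$ in $g(x)+[0,w_1]^m$. This swarm is $d$-spaced. Put

$$\Lambda=(15\sqrt m)^m,\qquad b=\Lambda\sigma d^{m+1}/r^m\ge d.$$

Suppose first that $b\le w_1$. Consider the robots with $x\le b/\sigma$ whose cells lie in $g(x)+[0,b]^m$. Their spread is at most $3b/2$, and their number is at least

$$\frac b{\sigma d}\left(\frac b{2d}\right)^m=\Lambda\left(\frac b{2r}\right)^m.$$

Taking $k=\lceil\Lambda(b/2r)^m\rceil\lesssim F$ of them gives $\mu_{k-1}\le r/(5\sqrt m)$.

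If $b>w_1$, take $k=\lceil(5\sqrt m\,w_1/r)^m\rceil\lesssim F$. A long tube contains $k$ robots, and the second term of (3) gives the same bound on $\mu_{k-1}$.

In both cases, Theorem 1 shows that the swarm is not $(k-1)$-tolerant. $\square$

## Appendix E: Proof of Theorem 3

(i) The triangle (4) has area $r^2f^2/\bar\sigma$, and every translate of it contains at most $f$ robots. Integrating the number of robots over all translations gives

$$Mr^2f^2/\bar\sigma\le f(\ell+rf/\bar\sigma)(w+2rf).$$

(ii) Measure $y$ in units of $s$ and $x$ in units of $s/\sigma$. Slopes up to 1 are then admissible at forward speed $v$, and the rows are $2f$ apart.

Let $O$ be a set of at most $f$ points $o=(x_o,y_o)$. Call lanes $y_j=j-\frac12+u_j$ *feasible for $O$* if the functions $u_j$ are 1-Lipschitz and

$$0\le u_1\le u_2\le\cdots,\qquad|y_j(x_o)-y_o|\ge1\quad\text{for all }j\text{ and all }o\in O.$$

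*Construction of the lanes.* Put $u_0=0$ and treat $j=1,2,\dots$ in turn, starting each time from $u_j=u_{j-1}$. While some $o$ has $|y_j(x_o)-y_o|<1$, replace $u_j$ by its maximum with the tent

$$H_o-|x-x_o|,\qquad H_o=y_o+1-(j-\tfrac12).$$

This raises $u_j(x_o)$ by less than 2. Lane $j$ and all later lanes then pass above $o$, so each point creates at most one tent. If $u_j(x_o)$ was positive just before the replacement, call a tent that attained this value the *parent* of the new tent. The resulting lanes are feasible. Denote their offsets by $u_j^O$.

*Locality.* Suppose that $u_j^O(x)>0$. Take a tent that attains this value and follow its parents. This gives distinct points $o_1,\dots,o_q$, with $q\le f$, where the tent of $o_1$ has no parent, and

$$0<u_j^O(x)<2q-\sum_{i<q}|x_{o_{i+1}}-x_{o_i}|-|x-x_{o_q}|.$$

Hence $u_j^O<2f$, and every point of the chain has $|x_{o_i}-x|<2f$.

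Every family that is feasible for $\{o_1,\dots,o_q\}$ has its $j$th offset at $x$ at least $u_j^O(x)$. Indeed, by induction along the chain, the Lipschitz and ordering conditions force the lane that created the tent of $o_i$ to be higher than $y_{o_i}-1$ at $x_{o_i}$. Feasibility then forces it to be at least $y_{o_i}+1$ there.

It follows that $u_j^O(x)=u_j^{O'}(x)$ whenever two sets $O,O'$ of at most $f$ points agree at longitudinal distance less than $2f$ from $x$.

*Controller.* The $j$th robot of each row advances at forward speed $v$ on lane $j$, computed for the robots that have stalled so far in the rows ahead. A later stall in those rows occurs at least $2f$ ahead of the robot's current position. By locality, the robot therefore travels along lane $j$ of the final set of such stalls, and (1) holds.

In physical units, a graph of slope at most $\sigma$ that misses a point vertically by at least $s$ stays at distance at least $s/\sqrt{1+\sigma^2}>2r$ from it. So the robot avoids the stalled robots of the rows ahead and all members of its own row. Working robots of other rows, and stalled robots of the rows behind, are at least $2fs/\sigma>2r$ away. Finally, $0\le u_j<2f$ keeps every occupied lane at least $s/2>r$ from the boundary. $\square$
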